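# Optimal Students of Larger Teachers in Binary Feed-Forward Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A teacher with $M$ independent uniform binary weights is to be imitated, on Gaussian inputs, by a student with $N\approx xM$ binary weights, $0<x<1$. The student may have any architecture, meaning any family of $2^N$ functions. The smallest possible generalization error is determined rigorously for three kinds of large teachers, in the form $\pi^{-1}\arccos\sqrt u$. For a tree committee machine with many hidden units, each of large fan-in $n$, the answer is $u=x$. Thus no architecture beats the student that keeps whole hidden units and ignores the others. At fixed large $n$ the best architecture gains only a factor $1+(1+o(1))2^{-8\sqrt n/\pi}/\ln2$ in $u$. For a perceptron, in contrast, truncating the teacher is never optimal, and $u$ is given by the binary rate-distortion function. For a fully connected committee machine with $n$ inputs and $1\ll L\ll n^2$ hidden units, $u=2/\pi+(1-2/\pi)x$. A similar formula holds whenever $n^{p-1}\ll L\ll n^{p+1}$ with $p$ odd.

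## 1. Introduction

Learning curves of networks with binary weights have been obtained from statistical mechanics [1],[2] and bounded rigorously [3]. Sporre [4] considered a student with $N$ weights trained by a teacher of the same type with $M>N$ weights. The part of the teacher that the student lacks then acts as Gaussian noise, and the learning curves are measured against the error $\epsilon_{opt}$ of the truncated teacher. For the perceptron and the tree committee machine respectively,

$$\epsilon_{opt}=\frac1\pi\arccos\sqrt{N/M},\qquad \epsilon_{opt}=\frac1\pi\arccos\left[\frac2\pi\gamma\arcsin\delta\right].\tag{1.1}$$

Here $\gamma^2$ is the fraction of hidden units kept and $\delta^2$ the fraction of inputs kept in each, so that $N/M=\gamma^2\delta^2$.

These values belong to one way of spending $N$ binary weights. The question addressed here is how far they can be lowered by spending the same weights in any other way.

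This is a rate-distortion problem [5] whose distortion is the generalization error. Gao et al. [6] solved such a problem for linear models with Gaussian weights. Isik et al. [7] argued for pruning, using Laplace weights and a distance between weights that bounds the output error. Constructions of compressed networks are given in [8],[9]. Students limited in width, under the square loss, are studied in [10],[11]. In particular, Şimşek et al. [11] propose copying some hidden units and averaging the rest. I know of no earlier determination of the optimal classification error for a binary committee teacher over all students with a given number of bits.

The results, with $x=\lim N/M$ and $S$ the binary entropy in bits, are collected in table 1. They show that for the tree committee machine (1.1) cannot be improved when $\delta=1$, and can always be improved when $\delta<1$. For the perceptron it can always be improved.

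| Large teacher | Optimal error is $\pi^{-1}\arccos\sqrt u$, with | Error at $x=1/2$ |
|---|---|---|
| perceptron | $1-S\big((1-\sqrt u)/2\big)=x$ | 0.215 |
| tree committee, $L,n\to\infty$ | $u=x$ | 0.250 |
| fully connected, $1\ll L\ll n^2$ | $u=2/\pi+(1-2/\pi)x$ | 0.140 |

Table 1: *Optimal errors over all architectures. The committees have $L$ hidden units of fan-in $n$.*

In section 2 an arbitrary student is reduced to a subspace of bounded dimension. The three teachers are treated in sections 3, 4 and 5. The constant that governs the tree committee machine is computed in appendix A, and two elementary inequalities are proved in appendix B.

## 2. Arbitrary Students.

The input $\xi$ is a standard Gaussian vector, and $\langle f,g\rangle$ and $\|f\|$ refer to $L^2$ of its law. The teacher $V$ is uniform on $\{\pm1\}^M$. It has a field $h_V(\xi)$ and the output $\tau_V=\operatorname{sgn}h_V$, with $\operatorname{sgn}0=1$.

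An *architecture with $N$ binary weights* is any family of at most $2^N$ measurable $\pm1$-valued functions $\sigma_w$ of the teacher's input, chosen before $V$ is drawn. With $\epsilon_g(\sigma,V)=(1-\langle\sigma,\tau_V\rangle)/2$, the quantity sought is

$$\epsilon^*(N)=\inf_{\text{architectures}}\ \mathbb E_V\min_w\epsilon_g(\sigma_w,V).\tag{2.1}$$

Throughout, $M\to\infty$ and $N/M\to x\in(0,1)$.

No learning curve of a student with $N$ binary weights lies below $\epsilon^*(N)$. Conversely, by Hoeffding's maximal inequality, minimizing the training error on $\alpha N$ random examples comes within $\sqrt{\ln2/(2\alpha)}$, in the mean, of the best member of an architecture. Hence $\epsilon^*$ is the best possible asymptote of a learning curve.

Three functions will be used,

$$\mathcal E(u)=\frac1\pi\arccos\sqrt u,\qquad \kappa(q)=\frac2\pi\arcsin q=\sum_{k\text{ odd}}c_kq^k,$$

$$\phi(u)=1-S\Big(\frac{1-\sqrt u}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{u^k}{2k(2k-1)}.\tag{2.2}$$

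Two centred jointly Gaussian variables with correlation $q$ have signs with correlation $\kappa(q)$, and $1-2\mathcal E(u)=\kappa(\sqrt u)$. In appendix B it is shown that

$$\kappa(q)<\phi(q)\qquad(0<q<1).\tag{2.3}$$

### 2.1. Reduction to a Subspace.

Call a sequence of sets $\mathcal T$ of teachers *Gaussian* if the following two conditions hold.

- $\|h_V\|\to1$ uniformly on $\mathcal T$.
- For every fixed $d$, whenever the Gram matrix of the fields of $V^1,\dots,V^d\in\mathcal T$ converges along a subsequence, these fields converge in law to the centred Gaussian vector with the limiting covariance.

Let $\Pi_H$ be the orthogonal projection on a subspace $H$ of $L^2$. The next lemma is proved by a greedy argument of the kind used for weak regularity [12]. A related reduction of dimension for halfspaces appears in [13].

**Lemma 1.** *Let $\mathcal T$ be Gaussian. Fix $0<u<1$, $\eta>0$ and an integer $d>\eta^{-2}$. For all large $M$ the following hold.*

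*(a) For every $f$ with $|f|\le1$ there is $H$ with $\dim H<d$ such that $\langle f,\tau_V\rangle\le\kappa(\sqrt u)+\eta$ for all $V\in\mathcal T$ with $\|\Pi_Hh_V\|^2\le u$.*

*(b) The same is true for every $f$ with $\|f\|\le1$, with the bound $\sqrt{\kappa(u)}+\eta$.*

*Proof.* Suppose that (a) or (b) fails for infinitely many $M$. For the offending $f$ one can then choose $V^1,\dots,V^d\in\mathcal T$ in turn, so that each violates the bound and each field has squared projection at most $u$ on the span of the earlier ones.

Along a subsequence the fields converge to Gaussians $G_1,\dots,G_d$ of unit variance. The inequalities $\|h_{V^j}-\sum_{i<j}a_ih_{V^i}\|^2\ge\|h_{V^j}\|^2-u$ pass to the limit. Hence $\hat G_j=\mathbb E[G_j|G_1,\dots,G_{j-1}]$ has variance $u_j\le u$.

Let $m_j=\mathbb E[\operatorname{sgn}G_j|G_1,\dots,G_{j-1}]$. It has the sign of $\hat G_j$, so $\mathbb E|m_j|=\kappa(\sqrt{u_j})$. Two conditionally independent copies of $G_j$ have correlation $u_j$, so $\mathbb Em_j^2=\kappa(u_j)$. The differences $\operatorname{sgn}G_j-m_j$ are orthogonal and have norm at most one. Therefore $A=d^{-1}\sum_j\operatorname{sgn}G_j$ satisfies

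$$\mathbb E|A|\le\kappa(\sqrt u)+d^{-1/2},\qquad(\mathbb EA^2)^{1/2}\le\sqrt{\kappa(u)}+d^{-1/2}.$$

The $L^1$ and $L^2$ norms of $d^{-1}\sum_j\tau_{V^j}$ converge to those of $A$. Since $d^{-1/2}<\eta$, pairing this average with $f$ contradicts the choice of the $V^j$. ∎

**Corollary 2.** *Let $\mathcal T$ be Gaussian, with probability tending to one. Suppose that for some $0<u<1$, some $I>x$ and every fixed $d$,*

$$\sup_{\dim H<d}\mathbb P\big(V\in\mathcal T,\ \|\Pi_Hh_V\|^2>u\big)\le2^{-M(I-o(1))}.\tag{2.4}$$

*Then $\liminf\epsilon^*\ge\mathcal E(u)$.*

*Proof.* Apply lemma 1(a) to each $\sigma_w$ and take the union bound over the $2^N$ subspaces. With probability tending to one, uniformly over architectures, every $\sigma_w$ has error at least $\mathcal E(u)-\eta/2$. ∎

It is enough to check one direction at a time. Suppose that $I(\cdot)$ is continuous and that, for each $0<r<1$,

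$$\sup_{\|g\|=1}\mathbb P(\langle g,h_V\rangle\ge r)\le2^{-M(I(r^2)-o(1))}.\tag{2.5}$$

The unit sphere of $H$ has an $\eta$-net of at most $(3/\eta)^d$ points, and one of them satisfies $\langle g,h_V\rangle\ge(1-\eta)\|\Pi_Hh_V\|$. So (2.5) implies (2.4) with $I=I(u)$.

### 2.2. Covering Codes.

Two of the optimal students use Shannon's random covering argument [5]. Products of vectors written without a dot are taken componentwise.

**Lemma 3.** *Fix $n$ and a law $\mu$ on $\{\pm1\}^n$ with entropy $S(\mu)$ bits. Let $K\to\infty$ with $\lim N/K>n-S(\mu)$. There are $2^N$ words $(z_1,\dots,z_K)$ such that, for every $(v_1,\dots,v_K)$, some word makes the empirical law of the products $v_lz_l$ equal to $\mu+o(1)$.*

*Proof.* Fix empirical laws $\mu_K\to\mu$. A uniformly random word produces $\mu_K$ with probability $2^{-K(n-S(\mu)+o(1))}$. The probability that $2^N$ independent words all fail is doubly exponentially small in $K$, and there are only $2^{nK}$ sequences to cover. ∎

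## 3. A Perceptron Teacher.

Here $h_V=V\cdot\xi/\sqrt M$, and the set of all teachers is Gaussian.

**Theorem 1.** *For the perceptron, $\epsilon^*\to\mathcal E(\phi^{-1}(x))$.*

*Proof.* For a unit $g$ one has $\langle g,h_V\rangle=a\cdot V/\sqrt M$, where $a_i=\langle g,\xi_i\rangle$ and $|a|\le1$. The function $y\mapsto\ln\cosh\sqrt y$ is increasing and concave, so $\mathbb Ee^{t\sqrt M\,a\cdot V}\le(\cosh t)^M$. Optimizing Chernoff's bound gives

$$\mathbb P(\langle g,h_V\rangle\ge r)\le2^{-M\phi(r^2)}.\tag{3.1}$$

Corollary 2 now applies to every $u\in(\phi^{-1}(x),1)$.

For the converse take $r>0$ with $\phi(r^2)<x$. Use lemma 3 with $n=1$, $K=M$ and $\mu$ of mean $r$. Every teacher has overlap $r+o(1)$ with some word $z$. The student $\operatorname{sgn}(z\cdot\xi)$ then has error $\mathcal E(r^2)+o(1)$. ∎

Since $\phi$ is strictly convex with $\phi(0)=0$ and $\phi(1)=1$, one has $\phi^{-1}(x)>x$. The optimal student therefore beats (1.1) for every $x$. It reads all $M$ inputs and uses its $N$ weights to select a code word. The construction is classical. What the theorem adds is that students which are not perceptrons do no better.

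## 4. A Tree Committee Teacher.

For $v\in\{\pm1\}^n$ let $s_v(\xi)=\operatorname{sgn}(v\cdot\xi)$, so that $\langle s_v,s_{v'}\rangle=\kappa(v\cdot v'/n)$. The teacher has $L$ hidden units with independent inputs $\xi_l\in\mathbb R^n$. Thus $M=Ln$ and

$$h_V=\frac1{\sqrt L}\sum_{l=1}^Ls_{v_l}(\xi_l).\tag{4.1}$$

As $L\to\infty$ the set of all teachers is Gaussian, by the central limit theorem for bounded independent vectors.

The answer depends on one constant of a single hidden unit. With $v$ uniform, put

$$\Psi(f)=\frac1n\log_2\mathbb E_v\,2^{2n\langle f,s_v\rangle},\qquad C_n=\sup_{f\ne0}\frac{\Psi(f)}{\|f\|^2}.\tag{4.2}$$

**Proposition 4.** *As $n\to\infty$,*

$$C_n=1+(1+o(1))\frac{2^{-8\sqrt n/\pi}}{\ln2}.\tag{4.3}$$

*For large $n$ the supremum is attained at some $f$, and the law $\mu(v)\propto2^{2n\langle f,s_v\rangle}$ puts mass $1-o(1)$ on a single point.*

The proof is given in appendix A.

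**Theorem 2.** *Consider the tree committee machine with $L\to\infty$.*

*(a) If also $n\to\infty$, at any rate, then $\epsilon^*\to\mathcal E(x)$. The limit is attained by the committee of the first $\lfloor N/n\rfloor$ hidden units of the teacher.*

*(b) If $n$ is fixed and $n\ge n_0(x)$, then $\epsilon^*\to\mathcal E(C_nx)$.*

### 4.1. The Lower Bound.

Let $\|g\|=1$ and $g_l=\mathbb E_\xi[g|\xi_l]-\mathbb E_\xi g$. These are projections of $g$ on mutually orthogonal subspaces, so $\sum_l\|g_l\|^2\le1$. Also $\langle g,h_V\rangle=L^{-1/2}\sum_l\langle g_l,s_{v_l}\rangle$. Since the $v_l$ are independent,

$$\mathbb E\,2^{2tM\langle g,h_V\rangle}=\prod_l2^{n\Psi(t\sqrt L\,g_l)}\le2^{MC_nt^2}.\tag{4.4}$$

Taking $t=r/C_n$ gives

$$\mathbb P(\langle g,h_V\rangle\ge r)\le2^{-Mr^2/C_n}.\tag{4.5}$$

Corollary 2 yields the lower bound in (b). It also yields the one in (a), since $C_n\to1$.

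### 4.2. The Optimal Student.

The field of the truncated committee has correlation $\sqrt x+o(1)$ with $h_V$, and the pair is asymptotically Gaussian. This completes (a).

For (b), take $f$ and $\mu$ from proposition 4, and put

$$m=\sum_v\mu(v)s_v,\qquad J=1-S(\mu)/n.$$

Averaging $\log_2\mu(v)=-n+2n\langle f,s_v\rangle-n\Psi(f)$ under $\mu$ gives $J=2\langle f,m\rangle-\Psi(f)$. Hence

$$2\|f\|\,\|m\|\ge C_n\|f\|^2+J\ge2\|f\|\sqrt{C_nJ},$$

so that $\|m\|^2\ge C_nJ$. By proposition 4, $J\to1$ as $n\to\infty$. Choose $n_0(x)$ so that $J>x$ for $n\ge n_0(x)$. Then also $C_nx<\|m\|^2\le1$.

Fix $0<y<x/J$ and let $K=\lfloor yL\rfloor$. Then $\lim N/K>nJ$, so lemma 3 supplies $2^N$ words. To each word attach the student

$$\operatorname{sgn}g,\qquad g=\frac1{\sqrt L}\sum_{l\le K}m(z_l\xi_l).\tag{4.6}$$

For the word that covers $(v_1,\dots,v_K)$,

$$\langle g,h_V\rangle=\frac1L\sum_{l\le K}\langle m,s_{v_lz_l}\rangle\to y\|m\|^2,\qquad\|g\|^2\to y\|m\|^2.$$

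By the central limit theorem the error tends to $\mathcal E(y\|m\|^2)\le\mathcal E(yJC_n)$. Letting $y\uparrow x/J$ proves (b). ∎

### 4.3. More Layers.

Depth does not change the answer in (a).

**Theorem 3.** *Let the teacher be a regular tree with binary perceptrons at the bottom and a fixed number, at least one, of layers of majority gates above them. Let the gates have odd fan-in, and let all fan-ins tend to infinity. Then $\epsilon^*\to\mathcal E(x)$. The limit is attained by keeping a fraction $x$ of the branches of the top gate.*

*Proof.* The upper bound and the Gaussian property follow from the central limit theorem as before. It remains to prove (2.5) with $I(u)=u$. For one layer of gates this is (4.5).

Assume it for the branches of the top gate. Let $n$ now be the number of weights in a branch, and $s_v$ its output, which has mean zero. Lemma 1(b) and (2.4) give, uniformly in unit $g$,

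$$\mathbb P(\langle g,s_v\rangle\ge r)\le2^{-n(\kappa^{-1}(r^2)-o(1))}\le2^{-n(r^2-o(1))}.$$

Splitting the range of $r$ into short intervals gives $\Psi(f)\le\|f\|^2+o(1)$ uniformly for $\|f\|\le2$. For $\|f\|\ge2$ one has $\Psi(f)\le2\|f\|\le\|f\|^2$. The product in (4.4) is therefore at most $2^{M(t^2+o(1))}$, and $t=r$ completes the induction. ∎

## 5. A Fully Connected Committee Teacher.

Now all hidden units read the same input $\xi\in\mathbb R^n$. Thus $h_V=L^{-1/2}\sum_ls_{v_l}(\xi)$ and again $M=Ln$. The part of $h_V$ of low polynomial degree can then be stored at negligible cost. This produces steps at powers of $n$, like those known for random features [14].

**Theorem 4.** *Fix an odd $p\ge1$ and let $b=c_1+c_3+\dots+c_p$. If $n\to\infty$, $L/n^{p-1}\to\infty$ and $L/n^{p+1}\to0$, then*

$$\epsilon^*\to\mathcal E\big(b+(1-b)x\big).\tag{5.1}$$

For $p=1$ one has $b=2/\pi$, and the optimal student consists of copied hidden units and one linear term. This is close to the copy-and-average rule of [11].

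### 5.1. Typical Teachers.

Let $Q_{ll'}=v_l\cdot v_{l'}/n$, and let $h_{V,k}$ be the component of $h_V$ of Hermite degree $k$. Suppose that $\psi$ is odd and $|\psi(q)|\le|q|$. The variables $\psi(Q_{ll'})$, $l<l'$, are centred and pairwise independent. So for a sum over any set of ordered pairs $l\neq l'$,

$$\mathbb E\Big[\frac1L\sum\psi(Q_{ll'})\Big]^2\le\frac2n.\tag{5.2}$$

Hence, in probability, $\|h_V\|^2\to1$ and $\|h_{V,k}\|^2\to c_k$ for odd $k$. The even components vanish.

The following theorem of Nualart, Peccati and Tudor [15],[16] is used. *Consider finitely many multiple Wiener integrals of fixed orders $k_i$, with symmetric kernels $T_i$ and a convergent covariance matrix. If all contractions $T_i\otimes_rT_i$, $1\le r<k_i$, tend to zero in norm, the integrals converge jointly in law to the centred Gaussian vector with the limiting covariance.*

The kernel of $h_{V,k}$ is a constant times $T=L^{-1/2}\sum_l(v_l/\sqrt n)^{\otimes k}$, and

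$$\|T\otimes_rT\|^2=\frac1{L^2}\sum_{i,j,l,m}Q_{ij}^rQ_{lm}^rQ_{il}^{k-r}Q_{jm}^{k-r}.$$

Since $k$ is odd, a term has mean zero if some value occurs an odd number of times among $i,j,l,m$. There remain $L$ terms equal to one and $3L(L-1)$ terms of mean at most $1/n$. So $\mathbb E\|T\otimes_rT\|^2\le1/L+3/n$.

A diagonal choice now gives sets $\mathcal T$, of probability tending to one, on which each of these countably many quantities converges uniformly. For $V^1,\dots,V^d\in\mathcal T$, pass to a subsequence on which the covariances of all components converge. The quoted theorem applies to the components of degree at most $k_0$. The remainder of each field has squared norm tending to $\sum_{k>k_0}c_k$, which is small for large $k_0$. Thus $\mathcal T$ is Gaussian.

### 5.2. The Optimal Student.

Let the superscripts $\le p$ and $>p$ denote projections on the corresponding Hermite degrees. The polynomials of degree at most $p$ form a space of dimension $D=O(n^p)=o(M)$. Using $N_0=\lceil\sqrt{DM}\rceil=o(M)$ bits, every point in its ball of radius 2 can be specified to accuracy $O(2^{-N_0/D})=o(1)$.

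The remaining bits store $v_1,\dots,v_K$, with $K=\lfloor(N-N_0)/n\rfloor$. For $V\in\mathcal T$ the student can therefore use a field within $o(1)$ of

$$g=h_V^{\le p}+\frac1{\sqrt L}\sum_{l\le K}s_{v_l}^{>p}.$$

By (5.2), both $\|g\|^2$ and $\langle g,h_V\rangle$ tend in probability to $b+(1-b)x$. Section 5.1 applies to $(v_1,\dots,v_K)$ as well as to $V$, so the pair $(g,h_V)$ is asymptotically Gaussian for all but a vanishing fraction of teachers. This gives the upper bound in (5.1).

### 5.3. The Lower Bound.

Put $\zeta_V=h_V^{>p}/\sqrt{1-b}$. Then $\|\zeta_V\|\to1$ uniformly on $\mathcal T$, and

$$\langle\zeta_V,\zeta_{V'}\rangle=\frac1L\sum_{l,l'}\theta\Big(\frac{v_l\cdot v'_{l'}}n\Big),\qquad\theta(q)=\frac1{1-b}\sum_{k>p}c_kq^k.$$

Clearly $|\theta(q)|\le|q|^{p+2}$. In appendix B it is shown that

$$|\theta(q)|\le\phi(q^2).\tag{5.3}$$

Fix $y\in(x,1)$ and $\lambda\in(x/y,1)$. Let $Q$ be the mean of $n$ independent signs and $Y=n\phi(Q^2)$. By (3.1), $\mathbb P(Y\ge a)\le2^{1-a}$, and by (2.2), $Q^2\le2Y/n$. Since $\theta$ is odd and $\cosh a\le1+a^2e^{|a|}$,

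$$\mathbb E\,2^{\lambda n\theta(Q)}\le1+n^2(2/n)^{p+2}\,\mathbb E\big[Y^{p+2}2^{\lambda Y}\big]=1+O(n^{-p}).$$

Define $W(V')=\mathbb E_v\,2^{\lambda n\sum_{l'}\theta(v\cdot v'_{l'}/n)}$. Its mean over $V'$ is $(1+O(n^{-p}))^L$, which is $2^{o(n)}$ because $L=o(n^{p+1})$. Remove from $\mathcal T$ the teachers with $W>n\,\mathbb EW$. They have probability at most $1/n$. For every remaining $V'$ one has $\mathbb E_V2^{\lambda M\langle\zeta_V,\zeta_{V'}\rangle}=W(V')^L\le2^{o(M)}$, and so

$$\mathbb P_V(\langle\zeta_V,\zeta_{V'}\rangle>y)\le2^{-M(\lambda y-o(1))}.\tag{5.4}$$

Take $\eta>0$ with $y+3\eta<1$, and set $u=b+(1-b)(y+3\eta)$. Given $H$ with $\dim H<d$, let $A=\{V\in\mathcal T:\|\Pi_Hh_V\|^2>u\}$. Let $H'$ be the image of $H$ under projection on the degrees above $p$. Then

$$\|\Pi_Hh_V\|^2\le\|h_V^{\le p}\|^2+(1-b)\|\Pi_{H'}\zeta_V\|^2.$$

For large $M$ it follows that $\|\Pi_{H'}\zeta_V\|^2\ge y+2\eta$ on $A$.

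Let $B\subset A$ be a maximal set whose distinct members satisfy $\langle\zeta_V,\zeta_{V'}\rangle\le y$. Divide the ball of radius 2 in $H'$ into a bounded number of cells of diameter at most $\sqrt\eta$. If two members of $B$ project into the same cell, their projections have inner product at least $y+\eta$. Their components orthogonal to $H'$ then have inner product at most $-\eta$.

These components have squared norm at most 2. If a cell holds $m$ members, the squared norm of the sum of their components is at most $2m-m(m-1)\eta$, so $m\le1+2/\eta$. Thus $|B|$ is bounded in terms of $d$ and $\eta$.

By maximality, and because $\|\zeta_V\|^2>y$, every $V\in A$ has $\langle\zeta_V,\zeta_{V'}\rangle>y$ for some $V'\in B$. Hence (5.4) gives (2.4) with $I=\lambda y>x$. Apply corollary 2, and let $\eta\downarrow0$ and $y\downarrow x$. ∎

## 6. Summary.

The lowest generalization error available with $N$ binary weights has been found for large random binary teachers on Gaussian inputs, with no restriction on the architecture of the student.

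For the large tree committee machine, the hidden-layer noise of [4] is the exact price of having fewer weights. Input-layer noise is avoidable. With half as many weights as the teacher, removing inputs from every hidden unit gives the error $1/3$, and removing whole hidden units gives $1/4$. No architecture goes below $1/4$ in the limit. For the perceptron the value $1/4$ is lowered to $0.215$, and no further.

The same bounds apply to learners of unlimited size that see $P$ labels, including labels of adaptively chosen queries. Once its random choices and random inputs are fixed, such a learner has at most $2^P$ possible outputs. Its mean error is therefore at least $\epsilon^*(P)$.

No efficient training algorithm is claimed for the optimal students. Fully connected teachers with $L$ of order $n^2,n^4,\dots$ are not covered.

## A. Asymptotics of the Constant $C_n$

Proposition 4 is proved here. Write $f=tg$ with $t>0$ and $\|g\|=1$. Completing the square gives

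$$Z(f):=\sum_v2^{-n\|f-s_v\|^2}=2^{n(\Psi(f)-t^2)}.\tag{A.1}$$

Since $Z(s_v)>1$, one has $C_n>1$, and only those $f$ with $\Psi(f)\ge t^2$ matter. They have $t\le2$, because $\Psi(f)\le2t$. The three steps below show that they lie extremely close to some $s_v$.

**Step 1: $t$ is not small.** Write $s_v=\sqrt{2/(\pi n)}\,v\cdot\xi+\tilde s_v$, and correspondingly $\langle g,s_v\rangle=X_1+X$. The linear part satisfies $\ln\mathbb Ee^{\lambda X_1}\le\lambda^2/(\pi n)$.

With $Q=v\cdot v'/n$, one has $|\langle\tilde s_v,\tilde s_{v'}\rangle|=|\kappa(Q)-2Q/\pi|\le|Q|^3$. For independent uniform $v,v'$, also $\mathbb EQ^{2m}\le(2m-1)!!\,n^{-m}\le(m/n)^m$. The variable $X$ is symmetric, $|X|\le1$, and by the Cauchy–Schwarz inequality

$$\mathbb EX^{2j}=\big\langle g^{\otimes2j},\mathbb E\,\tilde s_v^{\otimes2j}\big\rangle\le(\mathbb EQ^{6j})^{1/2}\le(3j/n)^{3j/2}.$$

Let $\eta=10^{-5}$ and $0\le\lambda\le\eta^2n/e$, and expand $\mathbb Ee^{\lambda X}=\sum_j\lambda^{2j}\mathbb EX^{2j}/(2j)!$.

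- For $j\le\eta^2n$, the inequality $(2j)!\ge j!\,j^j$ bounds the term by $(6\eta\lambda^2/n)^j/j!$.
- For $j>\eta^2n$ and $n$ large, the term is at most $(e\lambda/2j)^{2j}\le\lambda^24^{1-j}$. These terms sum to at most $\eta\lambda^2/n$.

Hence $\ln\mathbb Ee^{\lambda X}\le7\eta\lambda^2/n$. Now apply Hölder's inequality, with exponents $11/10$ and $11$, to $\mathbb Ee^{\lambda(X_1+X)}$ at $\lambda=2nt\ln2$. For a constant $t_0>0$, all $t\le t_0$ and all large $n$,

$$\Psi(f)\le4\ln2\,\Big(\frac{1.1}\pi+77\eta\Big)t^2<0.98\,t^2.\tag{A.2}$$

This step rests on the numerical fact $4\ln2<\pi$.

Projecting $f$ on the span of the $s_v$ preserves $\Psi$ and does not increase $t$. So for large $n$ the supremum in (4.2) is attained, on the compact shell $t_0\le t\le2$ of that span.

**Step 2: $f$ is near some $s_v$.** Apply lemma 1(b) and (3.1) to a perceptron with $n$ inputs. For each $0<r\le1$, uniformly in unit $g$,

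$$\mathbb P(\langle g,s_v\rangle\ge r)\le2^{-n(\Lambda(r)-o(1))},\qquad\Lambda(r)=\phi(\kappa^{-1}(r^2)).$$

Let $r_g=\max_v\langle g,s_v\rangle$. Splitting $[0,r_g]$ into short intervals gives, uniformly for $t\le2$,

$$\Psi(f)-t^2\le-\min_{0\le r\le r_g}\big[(t-r)^2+\Lambda(r)-r^2\big]+o(1).\tag{A.3}$$

By (2.3), $\Lambda(r)>r^2$ for $0<r<1$. The bracket is therefore nonnegative, and vanishes only at $t=r=0$ and $t=r=1$.

Consider any sequence of nonzero $f$ with $\Psi(f)\ge t^2$. Step 1 gives $t\ge t_0$, so (A.3) forces $t\to1$ and $r_g\to1$. If $s_{v^0}$ is the nearest of the $s_v$ to $f$, then $\rho=\|f-s_{v^0}\|\to0$.

**Step 3: the neighbours of $v^0$.** If $v$ differs from $v^0$ in $j$ places, then

$$\Delta_j:=\|s_v-s_{v^0}\|^2=\frac8\pi\arcsin\sqrt{j/n}\ge\frac8\pi\sqrt{j/n}.$$

There are $\binom nj\le2^{nS(j/n)}$ such $v$. From $S(y)\le y\log_2(e/y)$ one gets $S(y)\le2\sqrt y$ on $[0,1]$, and $S(y)\le\sqrt y/10$ on some interval $[0,y_0]$. It follows that

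$$\Sigma_n:=\sum_{j\ge1}\binom nj2^{-n\Delta_j}=(1+o(1))\,n\,2^{-8\sqrt n/\pi}.\tag{A.4}$$

Indeed, the term $j=1$ has this size. Each term with $2\le j\le y_0n$ is at most $2^{-3\sqrt n}$, and each term with $j>y_0n$ is at most $2^{-n\sqrt{y_0}/2}$.

The triangle inequality and the choice of $v^0$ give two bounds,

$$\|f-s_v\|^2\ge\Delta_j/4,\qquad\|f-s_v\|^2\ge\Delta_j-4\rho.\tag{A.5}$$

By the first, each $j$ with $1\le j\le y_0n$ contributes at most $2^{-(2/\pi-1/10)\sqrt{jn}}\le2^{-\sqrt n/2}$ to $Z(f)$. By the second, since $\rho\to0$, the larger $j$ contribute an exponentially small amount. Therefore

$$1\le Z(f)\le2^{-n\rho^2}+2n\,2^{-\sqrt n/2}.$$

This implies $\rho^2=O(2^{-\sqrt n/2})$, and in particular $n\rho\to0$. Using now the second bound in (A.5) for all $j\ge1$,

$$Z(f)\le1+2^{4n\rho}\Sigma_n=1+(1+o(1))\Sigma_n.$$

On the other hand $Z(s_v)=1+\Sigma_n$. Since $\Psi(f)/t^2=1+\log_2Z(f)/(nt^2)$ and $t\to1$, equation (A.4) gives (4.3). Finally, at a maximizer $\mu(v^0)=2^{-n\rho^2}/Z(f)\to1$. ∎

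## B. Two Inequalities

*Proof of (2.3).* The function $\kappa$ is convex on $[0,1]$, with $\kappa(0)=0$ and $\kappa(1/\sqrt2)=1/2$. So for $0<q\le1/\sqrt2$,

$$\kappa(q)\le\frac q{\sqrt2}<\frac q{2\ln2}\le\phi(q).$$

For $1/\sqrt2\le q<1$ put $y=(1-\sqrt q)/2$. Then $0<y<0.08$ and $1-q=4y(1-y)$. From $\arccos q\ge\sqrt{2(1-q)}$ one gets $1-\kappa(q)\ge1.7\sqrt y$. The function $\sqrt y\log_2(e/y)$ increases on $(0,0.08]$ and is below $1.5$ at $0.08$. Hence $1-\phi(q)=S(y)\le1.5\sqrt y$. ∎

*Proof of (5.3).* Let $0\le q\le1$. The value $\theta(q)$ is a weighted mean of the powers $q^k$ with $k>p$. It is therefore largest for $p=1$, where it equals

$$\theta_1(q)=\frac{\arcsin q-q}{\pi/2-1}.$$

The functions $\theta_1(q)$ and $\kappa(q^2)$ agree at $0$ and at $1$. The ratio of their derivatives is a positive constant times

$$\frac{q\sqrt{1+q^2}}{1+\sqrt{1-q^2}},$$

which is increasing. So $\theta_1(q)-\kappa(q^2)$ first decreases and then increases, and is never positive. Now (2.3) gives $\theta(q)\le\kappa(q^2)\le\phi(q^2)$. ∎
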